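# Optimal Finite-Sample Inputs for Linear Systems at Initial Rest Under Energy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** Choosing the most informative input for a short experiment on a dynamic system is a nonconvex problem. It is usually handled by a long-record approximation, a relaxation, or a local search such as simultaneous perturbation stochastic approximation (SPSA). This paper treats the exact finite-sample problem for linear time-invariant systems that start at rest and are observed in Gaussian noise from the first sample onward. Costs may depend on the input only through its spectrum, as energy does. With $r$ input channels, any collection of inputs is dominated by at most $r$ minimum-phase inputs with the same total spectrum, whatever the model. If the noise filter is known, the dominance holds for every loss function. When at least $r$ experiments are allowed, every concave monotone criterion becomes a concave function of the spectrum, and every minimum-phase local optimum is global. This threshold is sharp: energy-constrained D-optimal design has a fully polynomial approximation scheme with $r$ experiments, and none with fewer unless P = NP. The paper ends with an SPSA procedure for single-input autoregressive models that converges to a design of any prescribed efficiency below one, without identifying the model.

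**Index Terms—** Computational complexity, experiment design, finite-sample optimality, minimum phase, SPSA, system identification.

## I. INTRODUCTION

Consider a linear dynamic system that can be excited from rest and observed for $N$ samples, with a limited amount of input energy. Which input reveals the most about it? The question arises in parameter estimation, model discrimination, and fault diagnosis; see, e.g., [1], [2].

Sadegh and Spall [3] applied the SPSA algorithm [4] to a problem of this type. They tuned the input directly by repeated experiments, with no preliminary model, and used the result of a long run as the true optimum. The criterion is not convex, however, so a local search need not find that optimum. The main result of [3] concerns the perturbations within SPSA: one *form* of perturbation is asymptotically optimal regardless of prior information. This suggests two questions about the input itself. Is one form of input optimal for every model, in finite samples? When can the globally optimal input be found?

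For long records, the information matrix is approximately linear in the input spectrum, and the design problem is convex [1], [2]. For a finite record, the information also depends on the phase of the input. Mehra [1] restores convexity by randomizing among inputs, with a bound on their number that is quadratic in the number of parameters. Mu and Chen [5] obtain a convex problem by assuming that the input is periodic, including before the record begins. Local methods are used in [6], [7].

The closest work is that of Manchester [8], who formulates a semidefinite relaxation and reports that it is exact for the classical criteria under a single power constraint. That special case is not claimed as new here. Exactness for Toeplitz quadratic programs, which do not depend on phase, is shown in [9].

The aim of this paper is to answer both questions for systems at initial rest with costs that depend only on the spectrum. With $r$ input channels and $k$ experiments, the results are as follows.

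1) Minimum-phase designs dominate all others, and none of them can be improved without more energy (Theorem 1). For a known noise filter, the comparison covers the entire distribution of any estimator.

2) If $k\ge r$, a change of variables that does not involve the model makes the problem convex for every concave monotone criterion and any number of convex spectral constraints (Theorem 2).

3) Energy-constrained D-optimal design is tractable if $k\ge r$ and NP-hard if $k<r$. It is also NP-hard with one input if an initial segment of the output is discarded (Theorem 3).

The tools behind the positive results are classical: spectral factorization [10], [11], Robinson's energy-delay property of minimum-phase signals [12], and the comparison of Gaussian experiments [13]. The contribution is the finite-sample design theory that they yield, together with its computational boundary.

Section II formulates the problem. Section III proves the three theorems and treats feedback. Section IV gives numerical examples and the application to SPSA. Section V contains concluding remarks.

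## II. PROBLEM FORMULATION

We write signals and filters as power series in the unit delay $z$. The operator $P$ retains the coefficients of $z^0,\dots,z^{N-1}$. We put $\langle A,B\rangle=\sum_t\operatorname{tr}A_tB_t^\top$ and $\|A\|^2=\langle A,A\rangle$, and $\succeq$ denotes the semidefinite order.

A *design* with $k$ experiments is a real $r\times k$ polynomial $U(z)=\sum_{t=0}^{N-1}U_tz^t$. Each column is the input for one experiment. The data are

$$Y=P[G_\theta U+H_\theta Z]\tag{1}$$

where $\theta$ is unknown. The *spectrum* of the design is $\Phi_U(z)=U(z)U(1/z)^\top$. Unless stated otherwise, we assume the following.

**A1)** $G_\theta$ and $H_\theta$ are real matrix power series. Thus, the system and the noise filter are causal, time invariant, and initially at rest. Neither stability nor finite order is required.

**A2)** The entries of the coefficients of $Z$ are independent $N(0,1)$ variables, and all outputs at times $0,\dots,N-1$ are retained.

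**A3)** Costs and constraints depend on $U$ only through $\Phi_U$.

Assumption A3) allows bounds on the energy $\|U\|^2$, on the energy in each channel or frequency band, and on the total response energy of any stable filter. It does not allow amplitude bounds.

For a series $A$, let $T(A)$ be the block upper triangular Toeplitz matrix with $(i,t)$ block $A_{t-i}$, $0\le i,t<N$. Then $T(AB)=T(A)T(B)$. Define

$$K(U)=T(U)T(U)^\top,\qquad K_{ij}=\sum_{t=0}^{N-1}U_{t-i}U_{t-j}^\top$$

where $U_t=0$ for $t<0$. If the filters $F,F'$ have coefficient arrays $f=[F_0,\dots,F_{N-1}]$ and $f'$, then

$$\langle P[FU],P[F'U]\rangle=\operatorname{tr}\{fK(U)f'^\top\}.\tag{2}$$

The block $K_{0j}$ is the coefficient of $z^j$ in $\Phi_U$. Also, with blocks of index $N$ taken as zero,

$$K_{ij}-K_{i+1,j+1}=U_{N-1-i}U_{N-1-j}^\top.\tag{3}$$

Hence $K$ determines the Gram matrix $X(U)=[U_iU_j^\top]_{i,j}$. Conversely, $K$ and $\Phi$ are linear in $X$.

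All three quantities add when designs are placed side by side. They are unchanged when $U$ is replaced by $UQ$ with $Q$ constant and orthogonal, and two designs with $k$ columns and the same $X$ differ by such a $Q$. The possible Gram matrices are exactly the $X\succeq0$ of order $Nr$ and rank at most $k$. Dropping the rank condition gives the *semidefinite relaxation*.

The design problem is to maximize

$$J(U)=\Psi(K(U),\Phi_U).\tag{4}$$

We call the criterion *concave monotone* if $\Psi$ is jointly concave and is nondecreasing in $K$. The value $-\infty$ is allowed, so convex constraints on $\Phi$ are included. There are three principal examples.

*Fisher information:* Let $\theta\in\mathbb R^p$, let the model be differentiable, and let $H_\theta(0)$ be invertible and independent of $\theta$. The exact information matrix is

$$M(U)=M_0+\big[\langle P[F_iU],P[F_jU]\rangle\big]_{i,j},\qquad F_i=H_\theta^{-1}\frac{\partial G_\theta}{\partial\theta_i}.\tag{5}$$

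Here $M_0\succeq0$ contains prior information and information generated by the noise. It may depend on $k$, which is held fixed, but not on $U$. By (2), the criteria $\log\det M$, $-\operatorname{tr}M^{-1}$, and $\lambda_{\min}(M)$ are concave monotone. So are their averages and infima over $\theta$.

*Model discrimination:* With $H=I$, the smallest of the separations $\|P[(G_\theta-G_{\theta'})U]\|^2$ over a family of pairs is concave monotone.

*Expected information gain:* With $H=I$ and any prior under which the first $N$ coefficients of $G_\theta$ are bounded, the mutual information between $\theta$ and $Y$ is concave monotone. This follows because the mutual information of a linear Gaussian channel is a concave nondecreasing function of its matrix signal-to-noise ratio [14], which here is $K\otimes I$.

## III. OPTIMAL CHOICE OF INPUTS

We first compare designs without reference to a criterion (Section III-A). We then turn to convexity (Section III-B) and computation (Section III-C).

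### A. Comparison of Designs

Call $V$ *minimum phase* if $V=[V^\circ,0]Q$, where $Q$ is orthogonal and $V^\circ(z)$ has full column rank for every complex $|z|<1$. Either block may be empty. For a nonzero scalar input, this means that $\sum_t v_tz^t$ has no zero in the open unit disk.

We use the matrix Fejér–Riesz theorem [10], [11] in the following form. Let $\Phi=\sum_{|j|<N}\Phi_jz^j$ be an $r\times r$ matrix that is positive semidefinite on the unit circle and has rank $s$ almost everywhere there. Then $\Phi=VV^*$ on the circle for an $r\times s$ polynomial $V$ of degree less than $N$ that has rank $s$ throughout the open disk. The factor is unique up to a constant unitary matrix on the right.

If $\Phi$ has real coefficients, $V$ can be taken real. Indeed, uniqueness makes $V(0)V(0)^*$ real, so we may normalize $V(0)$ to be real. Conjugating the coefficients then gives a factor with the same value at zero, which must be $V$.

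**Theorem 1:** Assume A1) and A2). For every design $U$, there is a minimum-phase design with at most $r$ experiments and the same spectrum. Every minimum-phase $V$ with $\Phi_V=\Phi_U$ has the following properties.

a) $K(V)\succeq K(U)$.

b) If $H_\theta=H$ is known, data having exactly the distribution (1) under $U$ can be generated from the data under $V$, by a rule that does not involve $G_\theta$.

c) If a design $W$ satisfies $\|W\|\le\|V\|$ and $K(W)\succeq K(V)$, then $W$ equals $V$ up to zero columns and an orthogonal right factor.

*Proof:* Existence follows by factoring $\Phi_U$. For the remaining claims, we may assume $V=V^\circ\ne0$.

On the circle, $UU^*=VV^*$, so $U$ and $V$ have the same range. The real rational matrix

$$B(z)=\big(V(1/z)^\top V(z)\big)^{-1}V(1/z)^\top U(z)$$

therefore satisfies $VB=U$ and $BB^*=I$ at all but finitely many points of the circle. Thus, $U=VB$ identically, and $B$ has no pole on the circle. It has none in the disk either, because $V$ has a locally analytic left inverse there. By Parseval's identity, the map $x\mapsto P[xB]$ is a contraction. Hence $\|T(B)\|\le1$ in operator norm, and

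$$K(U)=T(V)T(B)T(B)^\top T(V)^\top\preceq K(V).$$

This proves a).

For b), generate an independent noise $Z'$ whose coefficient array has independent Gaussian rows with mean zero and covariance $I-T(B)^\top T(B)$. If $Y$ denotes the data under $V$, then

$$P[YB+HZ']=P\big[G_\theta U+H(P[ZB]+Z')\big].$$

The rows of the coefficient array of $P[ZB]$ are independent and have covariance $T(B)^\top T(B)$. Therefore $P[ZB]+Z'$ is standard white noise, as required.

For c), put $D=K(W)-K(V)\succeq0$. Its leading block has trace $\|W\|^2-\|V\|^2\le0$, so that block is zero. Positive semidefiniteness forces the whole first block row to vanish, and so $\Phi_W=\Phi_V$. Part a) now gives $D\preceq0$. Hence $D=0$, and the claim follows from (3). □

*Remark 1:* By b), any estimator or test based on $U$ can be reproduced in distribution from $V$, for all $\theta$ at once. In particular, both criteria of [3], mean square error and the probability of an error region, are covered at every sample size. The parametrization may be nonlinear, and the region need not be symmetric or convex. With one input channel and a known noise filter, a single experiment can thus replace any number of prespecified experiments of the same length, at the same total energy.

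### B. Convexity and Global Optimality

Let $K^*(\Phi)$ be the matrix $K(V)$ of a minimum-phase design with spectrum $\Phi$. It is well defined, since any two such designs dominate each other.

**Theorem 2:** The map $K^*$ is concave in the semidefinite order on the convex cone of spectra. If $k\ge r$ and (4) is concave monotone, then the following hold.

a) The function $\Phi\mapsto\Psi(K^*(\Phi),\Phi)$ is concave. Its supremum, the supremum of $J$ over designs with $k$ experiments, and the value of the semidefinite relaxation are equal.

b) Every minimum-phase local maximizer of $J$ at which $J$ is finite is a global maximizer.

*Proof:* Given designs $V,U$ and $0<t<1$, let $V^{(t)}$ be a minimum-phase design with the spectrum of $[\sqrt{1-t}\,V,\ \sqrt t\,U]$. By Theorem 1,

$$\Phi_{V^{(t)}}=(1-t)\Phi_V+t\Phi_U,\qquad K(V^{(t)})\succeq(1-t)K(V)+tK(U).\tag{6}$$

Taking $V$ and $U$ minimum phase shows that $K^*$ is concave. The concavity in a) follows from the assumptions on $\Psi$.

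Every $X\succeq0$ is the Gram matrix of a design with $Nr$ columns. Theorem 1 replaces it by a minimum-phase design with at most $r$ columns without decreasing $\Psi$. Adding zero columns gives a design with $k$ experiments. This proves a).

For b), let $V$ be minimum phase with $J(V)$ finite, and suppose that $J(U)>J(V)$. Pad each $V^{(t)}$ to $k$ columns. By (6),

$$J(V^{(t)})\ge(1-t)J(V)+tJ(U)>J(V).$$

The designs $V^{(t)}$ have bounded energy, so they converge to some $W$ along a sequence $t\to0$. By (6), $\Phi_W=\Phi_V$ and $K(W)\succeq K(V)$. Theorem 1 gives $K(W)=K(V)$, and hence $W=VQ$ with $Q$ orthogonal. The strictly better designs $V^{(t)}Q^\top$ converge to $V$ along this sequence. Thus $V$ is not a local maximizer. □

*Remark 2:* Part b) gives a test of global optimality that requires no model. For a scalar input known to be locally optimal, it is enough to locate the zeros of the input polynomial. If none lies in the open unit disk, the input is globally optimal. Otherwise, passing to its minimum-phase factor cannot worsen the criterion.

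The same reduction applies when feedback is allowed.

**Proposition 1:** Let $r=k=1$, assume the conditions preceding (5), and fix $\theta_0$. Consider any strategy with finite expected energy in which $u_t$ depends on earlier outputs and an independent random seed. There is a strategy

$$u=\Gamma\hat Z+v$$

with the same expected energy under $\theta_0$ and no smaller Fisher information at $\theta_0$. Here $\hat Z=P[H_{\theta_0}^{-1}(Y-G_{\theta_0}u)]$, the map $\Gamma$ is linear and strictly causal, and $v$ is deterministic and minimum phase.

*Proof:* Under $\theta_0$, we have $\hat Z=Z$. The $i$th score is $\sum_{t<N}\psi_{i,t}^\top Z_t$, where

$$\psi_i=F_iu+H_\theta^{-1}\frac{\partial H_\theta}{\partial\theta_i}Z$$

is evaluated at $\theta_0$. The second filter is strictly causal, so the score is a sum of martingale differences. The information is therefore $[E\langle P\psi_i,P\psi_j\rangle]_{i,j}$.

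Stack $u$ and $Z$ as vectors and put $\Gamma=E[uZ^\top]$. This matrix is strictly causal because $u_t$ is independent of $Z_t,Z_{t+1},\dots$. The remainder $w=u-\Gamma Z$ satisfies $E[wZ^\top]=0$. Consequently, the information and the expected energy each split into a term determined by $\Gamma$ and the term belonging to the Gram matrix $X=E[ww^\top]$.

Theorem 1 replaces $X$ by one minimum-phase input $v$ with the same energy and no smaller $K$. Since $E[vZ^\top]=0$, the same splitting holds for $\Gamma Z+v$. □

### C. Computational Complexity

Consider maximizing $\det M(U)$ in (5) subject to $\|U\|^2\le1$. The data are $M_0$ and the first $N$ coefficients of each $F_i$, all rational. A design has *efficiency* at least $1-\epsilon$ if its determinant is at least $(1-\epsilon)^p$ times the maximum. A *fully polynomial scheme* finds such a design in time polynomial in the data size and $1/\epsilon$.

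**Theorem 3:** Fix positive integers $r$ and $k$.

a) If $k\ge r$, there is a fully polynomial scheme.

b) If $k<r$, there is none unless P = NP. This holds even for one output, white noise, $M_0=0$, and finite impulse response models $G_\theta=\sum_i\theta_iF_i$ whose filters $F_i$ have coefficients in $\{0,\pm1\}$.

c) The conclusion of b) also holds for $r=1$ and every fixed $k$ if, contrary to A2), a specified initial segment of the output is discarded.

*Proof of a):* Let $d=Nr$ and $0<\epsilon<1/2$. Write $K[X]$ and $M[X]$ for the values at a Gram matrix $X$. If $M[I]$ is singular, every design has determinant zero. Otherwise, consider maximizing $\log\det M[X]$ subject to

$$X\succeq(\epsilon/d)I,\qquad\operatorname{tr}X\le1.$$

Mixing an optimal Gram matrix with $I/d$ shows that the lower bound costs at most a factor $1-\epsilon$ in efficiency. On this set, the objective is concave and has Lipschitz constant at most $pd/\epsilon$. The ellipsoid method [15] therefore finds, in polynomial time, a feasible $X$ of efficiency at least $(1-\epsilon)^2$.

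Factor $X$ to obtain a design $W$ with $d$ columns. We reduce the number of columns by a version of the Schur algorithm [16]. An orthogonal right factor makes all but the first $r$ columns of $W_0$ zero, so that

$$W=[W',\ zW''].$$

If $\|W''\|^2\le\delta:=\epsilon^2/d$, return $W'$. Otherwise, replace $W$ by $[W',W'']$ and repeat.

A replacement preserves the energy. It does not decrease $K$, since $T(zW'')=T(W'')T(zI)$ and $\|T(zI)\|\le1$. It decreases $\sum_t t\|W_t\|^2\in[0,N]$ by $\|W''\|^2>\delta$. The procedure thus stops after at most $N/\delta$ replacements.

The discarded columns have a Gram matrix bounded by $\delta I$. Hence

$$K(W')\succeq K[X]-\delta K[I]\succeq(1-\epsilon)K[X],$$

and $W'$ has efficiency at least $(1-\epsilon)^3$.

Finally, a rounding error of norm $\zeta$ in $W$ changes its Gram matrix by $O(\zeta)$ in operator norm. Such errors add and are absorbed in the same way as $\delta I$. Polynomial precision and a final rescaling therefore suffice. Replacing $\epsilon$ by a small constant multiple completes the proof. □

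*Proof of b):* We reduce from the following problem. Given quadruples of indices in $\{1,\dots,n\}$, is there $x\in\{\pm1\}^n$ whose sum on each quadruple is zero? This problem is NP-complete. To see this, take an instance of one-in-three satisfiability without negations [17, problem LO4], and append to every clause one common new variable whose sign represents "true."

Put $s=k+1\le r$ and $\ell=n^2+n+2$. By homogeneity, we may use the energy bound $\|U\|^2\le s$. Constants in $O(\cdot)$ depend only on $k$.

*Step 1: Equations on correlations.* Write $U^a$ for row $a$ of $U$, and put $\rho_{ab}(j)=\langle z^jU^a,U^b\rangle$. Call $U$ *short* if rows $1,\dots,k$ are supported at time zero, row $s$ is supported on $0,\dots,\ell-1$, and all other rows vanish. Let $D=\{i,(n+1)i:1\le i\le n\}$. Consider the equations

$$\begin{aligned}
\rho_{ab}(0)&=0&&(1\le a<b\le k)\\
\rho_{as}(j)&=0&&(2\le a\le k,\ 0\le j<\ell)\\
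\rho_{1s}(j)&=0&&(0\le j<\ell,\ j\notin D)\\
\rho_{1s}(i)-\rho_{1s}((n+1)i)&=0&&(1\le i\le n)\\
\rho_{ss}(ni)-\rho_{ss}(n)&=0&&(2\le i\le n)\\
\textstyle\sum_{i\in\mathcal Q}\rho_{1s}(i)&=0&&(\text{each quadruple }\mathcal Q).
\end{aligned}\tag{7}$$

For $x\in\mathbb R^n$, let $w_x=\sum_i x_i(z^i+z^{(n+1)i})$. Two exponents in this sum are congruent modulo $n$ only if they belong to the same $i$. Thus

$$\langle z^{ni}w_x,w_x\rangle=x_i^2.\tag{8}$$

Suppose that the instance has a solution, and scale it so that $x_i^2=1/(2n)$. Take orthonormal constant rows $U^1,\dots,U^k$ and put $U^s=w_xU^1$. This gives a short design that satisfies (7), with its first $s$ rows of unit norm.

Conversely, suppose that a short design satisfies (7) and these norm conditions to within a small $\tau\le n^{-2}$. Put $x_i=\rho_{1s}(i)$. The first $k$ rows are within $O(\tau)$ of an orthonormal basis of $\mathbb R^k$. The second, third, and fourth lines of (7) then show that each coefficient of $U^s-w_xU^1$ is $O(\tau)$. Hence $\|U^s-w_xU^1\|=O(n\tau)$.

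By (8), the fifth line, and the norm conditions,

$$x_i^2=x_1^2+O(n\tau),\qquad 2\sum_ix_i^2=1+O(n\tau).$$

It follows that $\sqrt{2n}\,|x_i|=1+O(n^2\tau)$. The last line of (7) now gives $\sum_{i\in\mathcal Q}\operatorname{sign}x_i=O(n^2\tau)$. These sums are integers. The instance therefore has a solution whenever $\tau\le c/n^2$, for a sufficiently small constant $c>0$.

*Step 2: The model.* Each equation in (7) has the form $R(U)=0$, where $R$ is a sum of $\mu\le4$ terms $\sigma\rho_{ab}(j)$ with $\sigma=\pm1$. Let $e_a$ be the $a$th unit row vector of length $r$.

For each equation and each sign $\pm$, form a list of filters $f_\nu^\pm$. Each term contributes the filter $z^je_a\pm\sigma e_b$, together with $2-\mathbf 1_{a'=a}-\mathbf 1_{a'=b}$ copies of $e_{a'}$ for every $a'\le s$. Expanding the squares gives

$$\sum_\nu\|f_\nu^\pm U\|^2=2\mu\sum_{a\le s}\|U^a\|^2\pm2R(U).\tag{9}$$

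Pad the lists with zeros to length $m$, the least power of two that is at least $8s$. Let $S$ be a Hadamard matrix of order $m$. For every equation, sign, and row $h$ of $S$, introduce a parameter with filter

$$F=z^{2\ell m\iota}\sum_{\nu=0}^{m-1}S_{h\nu}z^{2\ell\nu}f_\nu^\pm,\tag{10}$$

where $\iota=1,\dots,p'$ enumerates these parameters. Assign each the target value $2\mu s$, and put $N=2\ell m(p'+2)$.

Add $s$ *early* parameters with filters $e_1,\dots,e_s$. Add also $s$ *late* parameters with filters

$$z^{N-1}e_1,\ \dots,\ z^{N-1}e_k,\ z^{N-\ell}e_s.$$

Assign these the target value one. Denote all the targets by $\beta_i$, and put $D^*=\prod_i\beta_i$. The model has polynomial size, and its filters have degree less than $N$ and coefficients in $\{0,\pm1\}$.

For a short design, the terms of (10) produce outputs in disjoint time intervals inside the record. The corresponding diagonal entry of $M$ therefore equals (9). These intervals are also disjoint for different parameters in (10), and they avoid the early and late outputs.

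For the design built from a solution in Step 1, the early and late outputs are orthonormal, because $0,\ell-1\notin D$. Thus $M=\operatorname{diag}(\beta_i)$ and $\det M=D^*$.

*Step 3: A nearly optimal value yields a solution.* Let $\|U\|^2\le s$ and $\det M(U)\ge(1-\eta)D^*$, with $\eta\le1/2$. For use in part c), we allow $U$ in this step to be supported on $-N,\dots,N-1$, with all its energy counted. The recorded times remain $0,\dots,N-1$.

Truncation cannot increase a norm. By the orthogonality of $S$ and (9), the $2m$ diagonal entries of $M$ belonging to one equation sum to at most $4m\mu s$. The early entries sum to at most $s$, as do the late entries. Hence the ratios $\xi_i=M_{ii}/\beta_i$ satisfy $\sum_i(\xi_i-1)\le0$.

Hadamard's determinant inequality gives $\sum_i\log\xi_i\ge-2\eta$. Therefore

$$\sum_i(\xi_i-1-\log\xi_i)\le2\eta.$$

Every summand is nonnegative, so $\xi_i=1+O(\sqrt\eta)$ for every $i$.

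The early entries now show that negative times and rows beyond $s$ carry energy $O(\sqrt\eta)$. The late entries show the same for positive times in the first $k$ rows and for times at least $\ell$ in row $s$. Deleting these coefficients gives a short design $U'$ with $\|U-U'\|=O(\eta^{1/4})$.

Each filter has $O(1)$ nonzero coefficients, so $M_{ii}(U')=\beta_i+O(\eta^{1/4})$. Subtracting the two versions of (9) gives $R(U')=O(\eta^{1/4})$ for every equation. The early entries give the norm conditions with the same error. By Step 1, the instance has a solution if $\eta=c'n^{-8}$ and $c'>0$ is sufficiently small.

Now run a fully polynomial scheme with $\epsilon=\eta/p$. Its output has determinant at least $(1-\eta)D^*$ exactly when the instance has a solution. This decides the instance in polynomial time. □

*Proof of c):* Use the preceding construction with $r=s$. Designs $U$ supported on $-N,\dots,N-1$ correspond bijectively, with equal energy, to single-channel designs

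$$u=\sum_{a=1}^s z^{2N(a-1)+N}U^a$$

of length $2Ns$. Replace each filter $F=(F^1,\dots,F^s)$ by the scalar filter $\tilde F=\sum_a z^{2N(s-a)}F^a$, and retain only the last $N$ outputs. For $0\le t<N$,

$$(\tilde Fu)_{2Ns-N+t}=\sum_{a=1}^s\sum_{j=0}^{N-1}F_j^aU_{t-j}^a=(FU)_t.$$

The information matrices coincide, so Steps 2 and 3 apply. □

## IV. NUMERICAL EXAMPLES AND APPLICATION TO SPSA

We first illustrate the effect of phase with the model of [3],

$$y_t=h_1y_{t-1}+h_2y_{t-2}+u_t+e_t,\qquad h_1=1.45,\quad h_2=-0.475.$$

Take $N=4$. The inputs $1+2z$ and $2+z$ have the same spectrum, and only the second is minimum phase. Apart from the noise variance, their contributions to the information about $(h_1,h_2)$ are, respectively,

$$\begin{bmatrix}33.40&19.07\\19.07&12.90\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}41.35&26.15\\26.15&19.21\end{bmatrix}.$$

The determinants, computed before rounding, are $67.29$ and $110.48$. A design based only on the spectrum cannot distinguish these inputs.

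The next example shows that the minimum-phase condition in Theorem 2b) cannot be dropped. Let $N=2$, and consider two outputs in white noise with transfer functions $\theta_1(1+bz)$ and $\theta_2(1-bz)$, where $b\ne0$ is known. For an input of unit energy with $u_0^2=w$,

$$\det M=1-2b^2w+(b^4+4b^2)w^2.$$

The input $(0,1)$ is a strict local maximizer with determinant one. The global maximum is $(1+b^2)^2$, attained at $(1,0)$. The efficiency of a local optimum can thus be $1/(1+b^2)$, which is arbitrarily small.

Theorem 2 suggests applying SPSA to the autocorrelations of the input. Consider a single-input, single-output autoregressive model with exogenous input (ARX) of known order, with unknown coefficients and white Gaussian innovations. Let $\varphi_t$ be its regressor. One run from rest supplies the matrix $\hat M(u)=\sum_{t<N}\varphi_t\varphi_t^\top$, whose expectation is proportional to the Fisher information.

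For $N\ge2$, $x\in\mathbb R^{N-1}$, and $0<\delta<1$, put

$$\Phi_x(\omega)=1+2\sum_{j=1}^{N-1}x_j\cos j\omega,\qquad C_\delta=\{x:\Phi_x\ge\delta\}.$$

Let $v_x$ be the minimum-phase factor with $v_x(0)>0$. Fix a known matrix $\Lambda\succ0$, representing prior information, and define

$$L(x)=-\log\det\{\Lambda+E\hat M(v_x)\}.$$

At iteration $n$, draw a vector $\Delta_n$ of independent symmetric Bernoulli signs, and set $c_n=\delta n^{-1/4}/(4N)$. Obtain measurements $y_n^\pm$ of $L(\hat x_n\pm c_n\Delta_n)$ by replacing the expectation with the average of $n$ new runs. With $a>0$ and $\Pi$ the Euclidean projection onto $C_\delta$, update

$$\hat x_{n+1}=\Pi\Big(\hat x_n-\frac an\,\frac{y_n^+-y_n^-}{2c_n}\,\Delta_n\Big).\tag{11}$$

None of these operations uses the model coefficients.

**Proposition 2:** From any $\hat x_1\in C_\delta$, the iterates (11) converge almost surely to a minimizer of $L$ on $C_\delta$. For the criterion $\det\{\Lambda+E\hat M\}$, the limiting input has efficiency at least $1-\delta$ among all open-loop inputs of length $N$ and energy at most one.

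*Proof:* The perturbed points lie in the compact convex set $C_{\delta/2}$. The formula

$$v_x(z)=\exp\Big\{\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log\Phi_x(\omega)\,d\omega\Big\},\qquad |z|<1,$$

shows that $L$ is smooth near this set. It is convex by Theorem 2.

The function $\log\det(\Lambda+\cdot)$ is Lipschitz on the positive semidefinite matrices, and $\hat M$ has bounded variance over inputs of unit energy. Each measurement therefore has conditional root mean square error $O(n^{-1/2})$. By Taylor's formula, the gradient estimate in (11) has bounded conditional second moment and conditional bias

$$O(c_n+n^{-1/2}/c_n)=O(n^{-1/4}).$$

For every minimizer $x^*$, convexity and nonexpansiveness of $\Pi$ give

$$E_n\|\hat x_{n+1}-x^*\|^2\le\|\hat x_n-x^*\|^2-\frac{2a}{n}\{L(\hat x_n)-L(x^*)\}+O(n^{-5/4}),$$

where $E_n$ conditions on the past. By the Robbins–Siegmund theorem [18], almost surely $\|\hat x_n-x^*\|$ converges and $\sum_n\{L(\hat x_n)-L(x^*)\}/n<\infty$. The second conclusion yields a limit point that is a minimizer. Applying the first to a countable dense set of minimizers shows that the whole sequence converges to that point.

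Finally, let $u^*$ be a globally optimal input, which may be taken to have unit energy. The spectrum $(1-\delta)\Phi_{u^*}+\delta$ corresponds to a point of $C_\delta$. By (6), its minimum-phase factor has $K\succeq(1-\delta)K(u^*)$. This gives the efficiency bound. □

## V. CONCLUDING REMARKS

For linear systems observed from initial rest, with costs determined by the spectrum, the minimum-phase form of input is optimal in finite samples regardless of prior information. The model affects only the choice of spectrum. For concave monotone criteria, that choice is a convex problem when there are at least as many experiments as input channels. With fewer experiments, even D-optimal design under one energy bound is NP-hard.

The positive results do not cover amplitude bounds, nonzero initial states, or inputs constrained to be periodic. In particular, they do not certify the numerical solution in [3], which uses a periodic input, omits the first outputs, and places the expectation outside the logarithm. Theorem 3c) shows that omitting outputs can by itself make the general problem intractable. It remains of interest to determine what constant efficiency can be guaranteed in polynomial time when $k<r$.
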